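# The Exact Energy Cost of One-Layer Neural Inference in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—**Whittle's antiphon reads a stored pattern from a noisy vector with a single layer of $m$ threshold cells. We determine what this restriction costs in Gaussian noise, when the patterns, weights, thresholds and encoder are arbitrary and the error probability must vanish. For $k\to\infty$, $k\le m/2$, and an unrestricted number of channel nodes, the least energy needed to store $\binom mk$ patterns is $(2+o(1))k(1-k/m)(\sqrt{\log m}+\sqrt{\log k})^2$ times the noise variance. With $n$ channel nodes and at most $n^\beta$ cells, $\beta>1$, the capacity is at most Shannon's capacity at a signal-to-noise ratio reduced by the factor $(\sqrt\beta-1)/(\sqrt\beta+1)$. This bound is asymptotically attained at low rates. At a fixed signal-to-noise ratio, coming within $\epsilon$ of Shannon's capacity takes $n^{\Theta(1/\epsilon^2)}$ cells. We also answer, for Gaussian noise and bounded power, a question of Mazza on perceptron preprocessing.

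## I. Introduction

Let $C_0^m=\{0,1\}^m$, and let $S\subset C_0^m$ be a set of $N$ excitation patterns. In Whittle's *antiphon* ([20], [21]), a pattern $\xi$ is written on $n$ unreliable nodes as $A\xi$, where $A=[a^1,..,a^m]\in\mathbb R^{n\times m}$. It is read back by $m$ grandmother cells [2], each of which compares one overlap with a threshold. We keep this inference step and free everything else. A *one-layer memory* is a scheme

$$\xi\longrightarrow J(\xi)\longrightarrow y=J(\xi)+R\longrightarrow H_\theta(A^Ty)=\xi^*,$$

where $J:S\to\mathbb R^n$ is any map, $\theta\in\mathbb R^m$, and $\xi_i^*=1$ if and only if $\langle a^i,y\rangle>\theta_i$. The noise $R$ is standard normal in $\mathbb R^n$, and $\xi$ is uniform on $S$, independent of $R$. The linear antiphon has $J(\xi)=A\xi$. Nonlinear distortions $J(\xi)=G(A\xi)$, untied weights and error-correcting encoders are other special cases. Since amplifying $J$ defeats any noise, the relevant resource is the *energy*

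$$\mathcal E:=\mathrm E\|J(\xi)\|^2 .$$

For an integer $d\ge1$, let $P_e^d$ be the probability that $\xi^*$ and $\xi$ differ in at least $d$ places. The usual error probability is $P_e:=P_e^1$. Logarithms are natural.

The *capacity* problem asks how large $N$ can be. Whittle obtained a positive capacity with exponentially many operations [21]. For superposed patterns, one step of inference typically gives $\log N$ of order $n/\log n$ ([14], [15]). Mazza [14] observed that in the absence of noise this barrier disappears if $J(\xi)$ is computed by perceptron learning, since Cover's theorem [5] then allows $m$ up to $2n$. He left open what happens when $R\ne0$. Behind this lies a general question: how much of the work of error correction can be moved into the encoder, so that one layer of neurons can finish the job?

Sharp answers are known for particular designs. They cover orthogonal patterns in variable selection [3], and random patterns in correlation decoding [7], in sparse superposition codes [10] and in computation in superposition [11]. For arbitrary weights, Garg, Kleinberg and Peng [9] bound the dimension up to a logarithmic factor, with a linear encoder, no noise and worst-case patterns. We know of no earlier converse with the exact constant that covers all encoders and all weights.

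We prove such a converse. Section II gives the least energy for every size of the layer. Section III treats a limited number of nodes, and Section IV returns to Mazza's question. The constructions are of classical type; the new content is that nothing does better. The proofs are in the Appendix.

## II. The least energy

Let $m,k,d$ vary along a sequence with $k\le m/2$ and $k/d\to\infty$. Set

$$s_0:=\sqrt{2\log(m/d)},\qquad s_1:=\sqrt{2\log(k/d)},\qquad \mathcal E^*:=k\Big(1-\frac km\Big)(s_0+s_1)^2 .$$

**Theorem 1** *(a) Every sequence of one-layer memories with $m$ cells, $N\ge\binom mk$ and $P_e^d\to0$ satisfies*

$$\mathcal E\ \ge\ (1-o(1))\,\mathcal E^*,$$

*whatever $n$, $S$, $J$, $A$ and $\theta$ may be.*

*(b) If $n\ge m$, there are memories with $S$ the Hamming sphere of radius $k$, $\mathcal E=\mathcal E^*$ and $P_e^d\to0$.*

*(c) Assume that $k/m\to0$ and $n/\mathcal E^*\to\infty$. Fix $\epsilon>0$ and put $\lambda=(1+\epsilon)(s_0+s_1)$. Let $S$ be the same sphere, let $A$ have i.i.d. symmetric entries $\pm\lambda/\sqrt n$, and take*

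$$J(\xi)=A\xi,\qquad \theta=\frac{s_0}{s_0+s_1}\,\lambda^2\,1_m .$$

*Then, on average over $A$, $P_e^d\to0$ and $\mathcal E\sim(1+\epsilon)^2\mathcal E^*$.*

Thus, for sparse patterns at low signal-to-noise ratio, the plain random antiphon with the threshold in (c) is asymptotically optimal among all one-layer memories.

Illustrations: Shannon's bound for an unrestricted decoder is $\mathcal E\ge(2-o(1))\log N$. For $\beta>1$ define

$$\kappa=\kappa(\beta):=\frac{\sqrt\beta-1}{\sqrt\beta+1}. \qquad\text{(II.1)}$$

In the first two examples $d=1$ and $n$ is unrestricted.

**Example 1 (Polynomial layers)** *If $m=(\log N)^{\beta+o(1)}$, the least energy is $(2+o(1))\kappa^{-1}\log N$. Working at twice Shannon's energy thus takes $(\log N)^{9+o(1)}$ cells.*

**Example 2 (Dense patterns)** *Storing all of $C_0^m$ takes energy $(2+o(1))m\log m$. The lower bound is the case $k=\lfloor m/2\rfloor$, and antipodal signalling attains it.*

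**Example 3 (A small fraction of wrong cells)** *The ratio $k/d$ may grow arbitrarily slowly. If $m=Lk$, $d=\delta k$, $L\to\infty$ and $\delta\to0$, the least energy per nat is asymptotic to*

$$\frac{2\big(\sqrt{\log(L/\delta)}+\sqrt{\log(1/\delta)}\big)^2}{\log L}.$$

*It is bounded if and only if the expansion ratio $L$ is at least a fixed positive power of $1/\delta$.*

## III. Capacity

Fix a power $\Gamma>0$ per node. Let $C(\beta,\Gamma)$ be the supremum of the rates $\nu$ for which there are one-layer memories with $m\le n^\beta$, $\mathcal E\le n\Gamma$, $N\ge e^{\nu n}$ and $P_e\to0$ as $n\to\infty$.

**Theorem 2** *Fix $\beta>1$, and let $\kappa$ be given by (II.1).*

*(a) Every sequence of one-layer memories with $N\ge e^h$, $h/d\to\infty$, $m/d\le(h/d)^\beta$ and $P_e^d\to0$ satisfies*

$$h\ \le\ (1+o(1))\,\frac n2\log\Big(1+\kappa\,\frac{\mathcal E}n\Big).$$

*(b) For every $\Gamma>0$,*

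$$\frac{\kappa\Gamma}{2(1+\sqrt{\kappa\Gamma})^2}\ \le\ C(\beta,\Gamma)\ \le\ \frac12\log(1+\kappa\Gamma).$$

*(c) There is a constant $c_\Gamma$, depending only on $\Gamma$, such that*

$$\frac{\Gamma}{(1+\Gamma)(\sqrt\beta+1)}\ \le\ \frac12\log(1+\Gamma)-C(\beta,\Gamma)\ \le\ \frac{c_\Gamma}{\sqrt\beta}.$$

The two sides of (b) are asymptotically equal when $\kappa\Gamma\to0$, that is, at low power or for $\beta$ close to 1. A positive capacity requires $n^{1+\Omega(1)}$ cells, and any such number suffices. By (c), no polynomial layer reaches Shannon's capacity, and a gap $\epsilon$ costs $n^{\Theta(1/\epsilon^2)}$ cells.

Correlated cells: For orthogonal patterns the cells err independently, and Theorem 1 follows from a one-dimensional computation. In general, many cells may err on one rare event. Then $P_e$ can be small while the expected number of errors is huge, and a design might hope to exploit this. The next lemma limits what can be gained.

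Let $Z$ be standard normal in $\mathbb R^n$, with law $\gamma$. Call a finite family of vectors $v_i$ *$d$-stable* if $\|v_i\|\le1$ for all $i$ and

$$P\big(\#\{i:|\langle v_i,Z\rangle|>1\}\ge2d\big)\le0.1 .$$

**Lemma 1** *Fix $0<u<1$. Every $d$-stable family of at most $dM$ vectors satisfies*

$$P\big(|\langle v_i,Z\rangle|\le u\ \text{ for all } i\big)\ \ge\ \exp\big(-dM^{1-u^2+o(1)}\big),\qquad M\to\infty,$$

*where the $o(1)$ depends only on $u$ and $M$.*

The exponent is attained by orthogonal vectors of length $(2\log M)^{-1/2}$. For upper bounds on such probabilities, see [13] and [16]. Our proof splits $Z$ into two independent parts, a device familiar from the study of multiple peaks of Gaussian fields [6].

We use Lemma 1 to show that every one-layer memory has a hidden reserve against noise. On a subset of $e^{h-o(h)}$ patterns, a different decoder succeeds with probability $e^{-o(h)}$ at noise variance almost $1/\kappa$. That decoder is built on the halving rule of online learning [12]. The strong converse to the coding theorem then gives Theorem 2(a).

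## IV. The Perceptron

Preprocessing: In the scheme of [14], the message is a bipolar vector $\eta\in\{-1,1\}^m$. One transmits a vector $J$ with $\mathrm{Sgn}(A^TJ)=\eta$, and one decodes by $\eta^*=\mathrm{Sgn}(A^Ty)$. Gaussian noise brings Cover's $2n$ back to order $n/\log n$, however $J$ is learned.

**Corollary 1** *Fix $c,\Gamma>0$, let $m\sim c\,\Gamma n/(2\log n)$, and let $\eta$ be uniform on $\{-1,1\}^m$.*

*i) If $c>1$, no choice of $A$, of thresholds and of $J$ with $\mathcal E\le n\Gamma$ gives $P_e\to0$.*

*ii) If $c<1$ and $A$ has i.i.d. symmetric entries $\pm1$, then with probability tending to one the rule $J=\sqrt{2n\log m}\,A(A^TA)^{-1}\eta$ has $\mathcal E\le n\Gamma$ and $P_e=o(1)$.*

Sparse patterns do slightly better on a layer of linear size.

**Corollary 2** *Fix $\Gamma>0$. Memories with $m=n$, $\mathcal E\le n\Gamma$ and $P_e\to0$ satisfy*

$$\log N\le(1+o(1))\,\frac{\Gamma n\log\log n}{8\log n},$$

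*and this bound is attained.*

With $\Gamma=\sigma^{-2}$, the bound applies to one synchronous step of any Hopfield network on $n$ bipolar neurons, with arbitrary weights, whose input is perturbed by Gaussian noise of variance $\sigma^2$. By contrast, networks that iterate can correct exponentially many patterns [4].

## V. Concluding remark

The energy problem for one-layer inference is solved to first order by Theorem 1. When $\beta$ and $\Gamma$ are both fixed, the bounds on $C(\beta,\Gamma)$ do not meet, and its exact value remains open. Some assumption on the noise is necessary: if $|R_i|<1$ for all $i$, the identity network stores $2^n$ patterns with energy $n$. We have not treated discrete channels or networks with hidden layers.

## VI. Appendix

Let $Q(t)=P(Z_1>t)$. We use $Q(t)\le e^{-t^2/2}\min(1,1/t)$ for $t>0$, and $Q(t)=e^{-(1+o(1))t^2/2}$ as $t\to\infty$.

Call $-\log\gamma(K)$ the *cost* of a set $K$. Royen's Gaussian correlation inequality [17] states that $\gamma(K\cap L)\ge\gamma(K)\gamma(L)$ for closed convex sets that are symmetric about the origin. The cost of an intersection of such sets is therefore at most the sum of their costs. We record three elementary facts, in which $s=\sqrt{2\log M}\ge1$.

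(F1) For $t\ge1$, imposing $q$ conditions $|\langle w_i,z\rangle|\le t\|w_i\|$ costs at most $-q\log(1-2Q(t))\le3qQ(t)$.

(F2) Suppose that at most $dM$ vectors $w_i$ of norm at most 1 lie in a subspace of dimension at most $r$. Then imposing $|\langle w_i,z\rangle|\le1/s$ for all $i$ costs at most $2r\log s+3d$. Indeed, with $s$ in place of $1/s$ the cost is at most $3d$ by (F1). Contracting a set in the subspace by the factor $s^{-2}$ multiplies its Gaussian measure by at least $s^{-2r}$.

(F3) A set of $q\le dM$ elements has at most $M^r(1+1/M)^q\le M^re^d$ subsets of size at most $r$.

Call a sequence $w_1,..,w_r$ *$t$-free* if each $w_j$ is at distance at least $1/t$ from the span of its predecessors.

**Lemma 2** *If $w_1,..,w_r$ is $t$-free and $r\ge10d/Q(t)$, then with probability greater than $0.9$ at least $4d$ of the numbers $|\langle w_j,Z\rangle|$ exceed 1.*

*Proof:* Given the preceding ones, $\langle w_j,Z\rangle$ is normal with standard deviation at least $1/t$. Whatever its mean, its modulus exceeds 1 with probability at least $2Q(t)$. The count thus dominates a binomial variable of mean $\mu\ge20d$. By Chebyshev's inequality, it is below $4d$ with probability at most $\mu/(0.8\mu)^2<0.1$. □

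**Proof of Lemma 1:** Put $s=\sqrt{2\log M}$, $u'=\sqrt{1-u^2}$ and

$$r=\lceil10d/Q(u's)\rceil=dM^{1-u^2+o(1)}.$$

Given $Z$, select indices one at a time. At each step take the least $i$ such that $|\langle v_i,Z\rangle|>u$ and $v_i$ is at distance at least $1/s$ from the span of the vectors already selected. Stop when there is no such $i$, or when $r$ indices have been selected. Let $F$ be the event that $r$ indices are selected.

On $F$, the selected vectors divided by $u'$ form a $u's$-free sequence. Let $Z'$ be an independent copy of $Z$. By Lemma 2, with conditional probability greater than $0.9$, at least $4d$ selected vectors satisfy $|\langle v_i,Z'\rangle|>u'$. For each of them,

$$\max_\pm|\langle v_i,uZ\pm u'Z'\rangle|>u^2+u'^2=1 .$$

Hence one of the two standard normal vectors $uZ\pm u'Z'$ violates at least $2d$ of the inequalities $|\langle v_i,\cdot\rangle|\le1$. Stability gives $0.9P(F)\le0.2$, so $P(F)<1/2$.

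By (F3), some fixed set of fewer than $r$ indices is the outcome with probability at least $\frac12M^{-r}e^{-d}$. Let $V$ be the span of the corresponding vectors. By the stopping rule, the symmetric convex set

$$L=\{z:\ |\langle v_i,z\rangle|\le u\ \text{ whenever }\mathrm{dist}(v_i,V)\ge1/s\}$$

has cost at most $r\log M+d+\log2$.

For each remaining index write $v_i=v_i'+v_i''$, with $v_i'\in V$, $v_i''\perp V$ and $\|v_i''\|<1/s$. Impose

$$|\langle v_i',z\rangle|\le1/s,\qquad|\langle v_i'',z\rangle|\le(us-1)\|v_i''\| .$$

These conditions imply $|\langle v_i,z\rangle|\le u$. For large $M$, by (F2) and (F1), they cost at most $2r\log s+3d+3dMQ(us-1)$. The total cost is at most $dM^{1-u^2+o(1)}$. □

The next lemma is a Gaussian form of Arimoto's strong converse [1]. We include the proof because it must be uniform in the dimension.

**Lemma 3** *Let $\Omega_1,..,\Omega_N\subset\mathbb R^n$ be disjoint measurable sets. Suppose that $\|x_j\|^2\le\mathcal E$ and $P(x_j+\tau Z\in\Omega_j)\ge e^{-\Lambda}$ for all $j$. Then, for every $q>1$,*

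$$\log N\le q\,\frac n2\log\Big(1+\frac{\mathcal E}{n\tau^2}\Big)+\frac q{q-1}\Lambda .$$

*Proof:* By scaling assume $\tau=1$, and put $g=\mathcal E/n$. Let $f_j$ be the density of $\mathrm N(x_j,\mathrm{Id})$ with respect to $\mu=\mathrm N(0,(1+g)\mathrm{Id})$. Gaussian integration gives

$$\log\int f_j^q\,d\mu=\frac n2\Big[(q-1)\log(1+g)+\log\frac{1+g}{1+qg}\Big]+\frac{q(q-1)\|x_j\|^2}{2(1+qg)} .$$

Since $\log\frac{1+g}{1+qg}\le-\frac{(q-1)g}{1+qg}$ and $\frac g{1+qg}\le\log(1+g)$, this is at most $q(q-1)\frac n2\log(1+g)$. Hölder's inequality gives $e^{-\Lambda}\le(\int f_j^qd\mu)^{1/q}\mu(\Omega_j)^{1-1/q}$. Some $j$ has $\mu(\Omega_j)\le1/N$, and the result follows. □

We now prepare an arbitrary memory. We may assume that $\|a^i\|=1$ for all $i$. Nonzero columns can be rescaled. A zero column can be replaced by a unit vector with a remote threshold, which changes $P_e^d$ as little as we wish. Write

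$$\ell_i(y)=\langle a^i,y\rangle-\theta_i,\qquad\eta_i=2\xi_i-1,\qquad t_i(\xi)=\eta_i\,\ell_i(J(\xi)),$$

so that $t_i(\xi)$ is the signed margin of cell $i$. Under the assumptions of Theorem 2(a), fix $0<\delta<1/2$ and set

$$w=\frac hd,\qquad M=w^\beta,\qquad s=\sqrt{2\log M},\qquad\alpha=\sqrt{2(1-\delta)\log w},\qquad r=\frac{10d}{Q(\alpha)} .$$

Then $m\le dM$ and $d\le r=dw^{1-\delta+o(1)}$. In particular $r\log w=o(h)$.

**Lemma 4** *There are a set $\mathcal G\subset S$ with $e^{h-o(h)}\le|\mathcal G|\le e^h$, a set of cells $I$, and a subspace $V$ of dimension at most $r$, with the following properties. All patterns of $\mathcal G$ agree outside $I$. If $b^i$ denotes the projection of $a^i$ on $V^\perp$ and $\rho_i=\|b^i\|$, then for every $\xi\in\mathcal G$*

$$\|J(\xi)\|^2\le(1+\delta)\mathcal E,\qquad t_i(\xi)\ge\max(1,\alpha\rho_i)\quad(i\in I),$$

*and the family $(a^i/t_i(\xi))_{i\in I}$ is $d$-stable.*

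*Proof:* By Markov's inequality, a fraction at least $\delta/(1+\delta)-o(1)$ of the patterns have both $\|J(\xi)\|^2\le(1+\delta)\mathcal E$ and conditional error probability at most $0.05$. Fix such a $\xi$. If $|\langle a^i,z\rangle|>t_i$, then cell $i$ errs for $R=z$ or for $R=-z$. Hence

$$P\big(\#\{i:|\langle a^i,Z\rangle|>t_i\}\ge2d\big)\le0.1 . \qquad\text{(VI.1)}$$

Let $B=\{i:t_i<1\}$. Each $i\in B$ is counted in (VI.1) with probability at least $2Q(1)>0.3$. Taking the expectation of the count within $B$ gives $0.3|B|\le2d+0.1|B|$, so $|B|\le10d$. By (VI.1), the vectors $a^i/t_i$, $i\notin B$, form a $d$-stable family.

Choose from this family an $\alpha$-free sequence that cannot be extended. Let $D$ be its index set and $V$ its span. Lemma 2 and stability give $|D|<r$. Maximality gives $\alpha\,\mathrm{dist}(a^i,V)<t_i$ for all $i\notin B$.

By (F3), the triple $(B,\xi|_B,D)$ takes at most $(2M)^{10d}M^re^{2d}=e^{o(h)}$ values. Keep the patterns that share the most frequent value, and let $I$ be the complement of $B$. Discard patterns if necessary to get $|\mathcal G|\le e^h$. □

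**Proof of Theorem 2(a):** Apply Lemma 4. Define $u\in(0,1)$ and $\tau>0$ by

$$u^2=1-\frac{1-\delta}\beta,\qquad\tau\,\frac{us}{s+\alpha}=1-2\delta .$$

Then $M^{1-u^2}=w^{1-\delta}$ and

$$\frac{us}{s+\alpha}=\frac{\sqrt{\beta-1+\delta}}{\sqrt\beta+\sqrt{1-\delta}} .$$

Thus $\tau$ depends only on $\beta$ and $\delta$, and $\tau^{-2}\to\kappa$ as $\delta\to0$.

*A new decoder.* For $\xi\in\mathcal G$ and $i\le m$, consider the patterns of $\mathcal G$ that begin with $\xi_1,..,\xi_{i-1}$. Take the majority value of their $i$th coordinate, breaking ties in favour of 0. Let $T(\xi)\subset I$ be the set of indices at which $\xi_i$ differs from this value. Each such index at least halves the number of remaining patterns, so $|T(\xi)|\le h/\log2$.

Let $\Omega_\xi$ be the set of $y$ such that

$$\eta_i\ell_i(y)>(1-\delta)\alpha\rho_i\quad(i\in T(\xi)),\qquad\eta_i\ell_i(y)>-(1-\delta)\alpha\rho_i\quad(i\in I\setminus T(\xi)).$$

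The first index at which two patterns $\xi\ne\xi'$ of $\mathcal G$ differ lies in $I$, and in exactly one of $T(\xi)$ and $T(\xi')$. The two conditions at that index are incompatible. The sets $\Omega_\xi$ are therefore disjoint.

*Its success probability.* Fix $\xi\in\mathcal G$, and let $K$ be the set of $z$ satisfying

1. $|\langle a^i,z\rangle|\le ut_i$ for $i\in I$;
2. $|\langle b^i,z\rangle|\le us\rho_i$ for $i\in I$;
3. $|\langle a^i-b^i,z\rangle|\le1/s$ for $i\in I$;
4. $|\langle b^i,z\rangle|\le\sqrt\alpha\,\rho_i$ for $i\in T(\xi)$.

By Lemma 1, (F1), (F2) and (F1) respectively, these conditions cost at most

$$dw^{1-\delta+o(1)},\qquad3dw^{1-\delta},\qquad2r\log s+3d,\qquad5hQ(\sqrt\alpha).$$

Each term is $o(h)$. Hence $\gamma(K)\ge e^{-o(h)}$, uniformly in $\xi$.

We claim that $J(\xi)+\tau K\subset\Omega_\xi$ for large $w$. Let $z\in K$ and $i\in I$. Condition 1 bounds $|\langle a^i,z\rangle|$ by $ut_i$, and conditions 2 and 3 bound it by $us\rho_i+1/s$. Average these bounds with weights $s/(s+\alpha)$ and $\alpha/(s+\alpha)$. Since $t_i\ge1$, we obtain

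$$\tau|\langle a^i,z\rangle|\le\tau\Big(\frac{us}{s+\alpha}+\frac1s\Big)(t_i+\alpha\rho_i)<(1-\delta)(t_i+\alpha\rho_i).$$

Therefore $\eta_i\ell_i(J(\xi)+\tau z)>-(1-\delta)\alpha\rho_i$. If moreover $i\in T(\xi)$, conditions 3 and 4, with $t_i\ge\max(1,\alpha\rho_i)$, give

$$\tau|\langle a^i,z\rangle|\le\tau(\alpha^{-1/2}+s^{-1})\,t_i<\delta t_i .$$

Therefore $\eta_i\ell_i(J(\xi)+\tau z)>(1-\delta)t_i\ge(1-\delta)\alpha\rho_i$. This proves the claim.

Lemma 3 now yields, for every fixed $q>1$,

$$h-o(h)\le q\,\frac n2\log\Big(1+\frac{(1+\delta)\mathcal E}{n\tau^2}\Big).$$

Let $q\downarrow1$ and $\delta\downarrow0$, using $\log(1+cx)\le\max(1,c)\log(1+x)$. □

**Proof of Theorem 1:** (a): It is enough to consider subsequences along which $\log(m/d)/\log(k/d)\to\beta\in[1,\infty]$. Put $h=\log\binom mk$, so that

$$k\log2\le k\log(m/k)\le h\le k\log(em/k).$$

If $\beta<\infty$, then $\log(h/d)\sim\log(k/d)$. The assumptions of Theorem 2(a) then hold eventually, with any exponent larger than $\beta$.

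*Case $1<\beta<\infty$.* Here $k/m\to0$ and $h\sim(\beta-1)k\log(k/d)$. Hence

$$\mathcal E^*\sim2(\sqrt\beta+1)^2k\log(k/d)\sim2h/\kappa .$$

Theorem 2(a), the inequality $\log(1+x)\le x$ and the continuity of $\kappa$ give the result.

*Case $\beta=\infty$.* Here $h\sim k\log(m/d)$ and $\mathcal E^*\sim2h$. The mutual information between $\xi$ and $y$ is at most $\mathcal E/2$. By Fano's inequality it is at least

$$(1-P_e^d)\log N-d\log(em/d)-\log2\ \ge\ (1-o(1))h .$$

*Case $\beta=1$.* Put $p=k/m$ and $w=h/d$, so that $\mathcal E^*\sim8mp(1-p)\log w$. We may assume $\mathcal E\le\mathcal E^*=O(h\log w)$. Apply Lemma 4 with $M=w^2$, and let $\Pi$ be the projection on $V$.

We first make $\Pi J(\xi)$ almost constant. By (F2), the set

$$L=\{z\in V:\ |\langle a^i,z\rangle|\le1/s\ \text{ for all } i\in I\}$$

has standard Gaussian measure at least $e^{-o(h)}$ in $V$. Take a maximal family of disjoint translates $\Pi J(\xi)+L$, $\xi\in\mathcal G$. By Lemma 3 in $V$, with $q=2$ and $\tau=1$, the logarithm of its size is at most $r\log(1+2\mathcal E/r)+o(h)=o(h)$. Every $\Pi J(\xi)$ differs from one of the centres by an element of $2L$. So there is $\mathcal G'\subset\mathcal G$, of size at least $e^{h-o(h)}$, on which any two values of $\Pi J$ differ by an element of $4L$.

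If $\xi,\xi'\in\mathcal G'$, $\xi_i=1$ and $\xi'_i=0$, then $i\in I$ and

$$\langle b^i,J(\xi)-J(\xi')\rangle\ge t_i(\xi)+t_i(\xi')-\frac4s\ge\Big(1-\frac2s\Big)\big(t_i(\xi)+t_i(\xi')\big).$$

The right side is positive, so $\rho_i>0$. It is also at least $2(1-2/s)\alpha\rho_i$. Thus the vectors $J(\xi)$ with $\xi_i=1$ and those with $\xi_i=0$ are separated by at least $2(1-2/s)\alpha$ along the unit vector $b^i/\rho_i$.

Now let $\xi$ be uniform on $\mathcal G'$, and set

$$p_i=P(\xi_i=1\mid\xi_1,..,\xi_{i-1}),\qquad v=\frac1m\sum_{i=1}^m\mathrm E\,p_i(1-p_i).$$

The martingale $\mathrm E(J(\xi)\mid\xi_1,..,\xi_i)$ has orthogonal increments. By the separation above, the $i$th increment has conditional second moment at least $4(1-2/s)^2\alpha^2p_i(1-p_i)$. Hence

$$(1+\delta)\mathcal E\ge4(1-2/s)^2\alpha^2\,mv . \qquad\text{(VI.2)}$$

The entropy of a Bernoulli variable of variance $x$ is

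$$\Psi(x)=\log2-\sum_{j\ge1}\frac{(1-4x)^j}{2j(2j-1)},$$

which is concave and strictly increasing on $[0,1/4]$. The chain rule and Jensen's inequality give $\log|\mathcal G'|\le m\Psi(v)$. Stirling's formula gives $h=m\Psi(p(1-p))-O(\log k)$. Thus $\Psi(v)\ge(1-o(1))\Psi(p(1-p))$.

For fixed $0<\epsilon<1$, the ratio $\Psi((1-\epsilon)x)/\Psi(x)$ is continuous and less than 1 on $(0,1/4]$, and it tends to $1-\epsilon$ as $x\to0$. It is therefore bounded away from 1, and $v\ge(1-o(1))p(1-p)$. By (VI.2),

$$\mathcal E\ge(1-o(1))\,\frac{1-\delta}{1+\delta}\,\mathcal E^* .$$

Since $\delta$ is arbitrary, (a) follows.

(b): Let the $a^i$ be the first $m$ coordinate vectors. Take

$$J(\xi)=(s_0+s_1)\Big(\xi-\frac km1_m\Big),\qquad\theta=\Big(s_0-(s_0+s_1)\frac km\Big)1_m .$$

The energy is $\mathcal E^*$. Inactive cells have margin $s_0$ and active cells have margin $s_1$. The expected number of errors is at most $mQ(s_0)+kQ(s_1)\le2d/s_1=o(d)$, and Markov's inequality applies.

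(c): The mean energy is $k\lambda^2$. Write $\lambda^{-1}\langle a^i,y\rangle=\lambda\xi_i+W_i$. Given $a^i$ and $\xi$, the variable $W_i$ is the sum of a standard normal variable and of at most $kn$ symmetric terms $\pm\lambda/n$, all independent. Each of its tails is thus at most $e^{-t^2/2\sigma^2}$, where $\sigma^2=1+k\lambda^2/n\to1$. The expected number of errors is at most

$$m(d/m)^{(1+\epsilon)^2/\sigma^2}+k(d/k)^{(1+\epsilon)^2/\sigma^2}=o(d). \qquad\square$$

**Proof of Theorem 2(b), (c):** For the upper bound in (b), apply (a) with $d=1$, $h=\nu n$ and an exponent slightly larger than $\beta$. The left inequality of (c) follows, since

$$\log\frac{1+\Gamma}{1+\kappa\Gamma}\ge\frac{(1-\kappa)\Gamma}{1+\Gamma}.$$

The constructions use blocks of logarithmic length, as in [8], with spherical codes of the kind studied in [18]. Fix $g>0$, and put $\lambda=\sqrt{2\log n}$, $b=\lceil g\lambda^2\rceil$ and $L=\lfloor n^{\beta-1}\rfloor$. Use $\lfloor n/b\rfloor$ disjoint blocks of $b$ nodes, and $L$ unit vectors $u_j\in\mathbb R^b$. Each block transmits one of the vectors $\sqrt{b\Gamma}\,u_j$. It has one cell for each $j$, with weights $u_j$ and threshold $\sqrt{b\Gamma}-\lambda$.

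Then $m\le n^\beta$, $\mathcal E\le n\Gamma$, and the rate tends to $(\beta-1)/(2g)$. Some active cell fails with probability at most $nQ(\lambda)\to0$. For the inactive cells we use the standard bound

$$P(U_1\ge c)\le(1-c^2)^{(b-1)/2},\qquad0\le c<1,$$

where $U$ is uniform on the unit sphere of $\mathbb R^b$.

For (b), take $c=\sqrt{\kappa\Gamma}/(1+\sqrt{\kappa\Gamma})$ and $g=(\beta-1)/c^2$. A maximal family of unit vectors with pairwise scalar products below $c$ has at least $(1-c^2)^{-(b-1)/2}$ members. This exceeds $L$ for large $n$, because $-\log(1-c^2)>c^2$. Choose the $u_j$ in such a family. Since $(1-c)\sqrt{g\Gamma}=\sqrt\beta+1$, every inactive cell has margin at least $\sqrt\beta\,\lambda$, and $mQ(\sqrt\beta\,\lambda)\to0$. The rate is $c^2/2$, as required.

For (c), let $g>1/\Gamma$ and draw the $u_j$ independently and uniformly. By Gaussian concentration, a received block has norm greater than $\sqrt{b(1+\Gamma)}+\lambda$ with probability at most $1/n$. With probability tending to one, this happens in no block. Given a received block within this bound, an inactive cell fires with probability at most $(1-c_g^2)^{(b-1)/2}$, where

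$$c_g=\frac{\sqrt{g\Gamma}-1}{\sqrt{g(1+\Gamma)}+1}.$$

The mean error probability thus vanishes if $-g\log(1-c_g^2)>\beta$, and some realization does as well as the mean. As $g\to\infty$, we have $-\log(1-c_g^2)=\log(1+\Gamma)-O(g^{-1/2})$. For large $\beta$ we may therefore take $g=\beta/\log(1+\Gamma)+O(\sqrt\beta)$, which gives the rate $\frac12\log(1+\Gamma)-O(\beta^{-1/2})$. The constants depend only on $\Gamma$, and bounded values of $\beta$ are covered by enlarging $c_\Gamma$. □

**Proof of Corollary 1:** For i), apply Theorem 1(a) with $k=\lfloor m/2\rfloor$ and $d=1$, for which $\mathcal E^*\sim2m\log m\sim c\,n\Gamma$.

For ii), the singular values of $A$ lie in $\sqrt n\pm C(\sqrt m+t)$ with probability at least $1-2e^{-t^2}$, where $C$ is an absolute constant ([19], Theorem 4.6.1). Since $m=o(n)$, with probability tending to one

$$\|J\|^2=2n\log m\cdot\eta^T(A^TA)^{-1}\eta\le(2+o(1))m\log m<n\Gamma$$

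for all $\eta$. Moreover $A^TJ=\sqrt{2n\log m}\,\eta$ and $\|a^i\|=\sqrt n$, so $P_e\le mQ(\sqrt{2\log m})\to0$. □

**Proof of Corollary 2:** Take $d=1$ and $k\sim c\,\Gamma n/(8\log n)$. Then $\mathcal E^*\sim c\,n\Gamma$ and $\log\binom nk\sim k\log\log n$. Apply Theorem 1(a) for $c>1$ and Theorem 1(b) for $c<1$. □
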